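# Hardness of Interactive Clustering with Split and Merge Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interactive clustering model of Balcan and Blum, an algorithm proposes clusterings of $m$ points, and a teacher asks it to split one cluster or to merge two. If the $k$ target clusters are conjunctions over $d$ variables, $O(kd)$ requests suffice with unlimited computation. Balcan and Blum asked in 2008 whether an efficient algorithm can manage with $\mathrm{poly}(d,k)$ requests. We show that it cannot, assuming local pseudorandom generators. For all $\varepsilon>0$ and $s$ there is a constant $k$ for which every polynomial-time algorithm needs $(1-\varepsilon)m$ requests on some instances with $m\ge d^s$ points. This is essentially tight, since $m-1$ requests always suffice. More generally, an efficient algorithm that uses $q$ requests cannot guarantee to place even $q+\varepsilon m$ points correctly. The same bound holds for boxes, hyperplanes, halfspaces, and center-based clusterings with an inverse-polynomial margin. For hyperplanes, exponential hardness of learning with errors implies that $2^{\Omega(d)}$ requests are needed when $k=\mathrm{poly}(d)$. We also show, with no assumption, that a positive answer to the question would make decision trees PAC learnable in polynomial time.

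## 1 Introduction

A data set usually admits many reasonable clusterings, and only the user knows which one is wanted. Users often find it easier to criticize a clustering than to describe their own. Balcan and Blum [5] modeled this with two kinds of feedback. After seeing a proposal, a teacher either points to a cluster that should be split, without saying how, or points to two clusters that should be merged.

Any clustering of $m$ points can be found with $m-1$ requests: start from singletons and obey the merges. Far fewer are needed when each of the $k$ clusters is described by a concept from a finite class $\mathcal F$. A generic algorithm uses $O(k^3\log|\mathcal F|)$ requests [5], and this was later improved to $O(k\log|\mathcal F|)$ [4]. However, these algorithms enumerate the class, which takes exponential time for most classes of interest.

Conjunctions over $\{0,1\}^d$ are the basic unresolved case. Here each cluster consists of the items that share some attribute values. The generic bound is $O(kd)$, and conjunctions are among the easiest concepts to learn from labeled examples. Yet the algorithm that Balcan and Blum designed for them uses $O(d^{k-1})$ requests, and they asked for an efficient algorithm whose bound is polynomial in both $d$ and $k$. Geometric classes have a similar gap. The algorithms designed for axis-parallel boxes [4] and for hyperplanes [14] use a number of requests exponential in the dimension.

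### 1.1 Our Contributions

We study the question: "If every cluster is easy to learn, can an efficient algorithm find the clustering from few requests?" Under standard hardness assumptions the answer is no.

First, we build a teacher that issues valid requests without knowing the target clustering. It needs only the labels of some examples of a hard learning problem. A clustering algorithm that saves a constant fraction of the $m$ requests against this teacher can tell true labels from random ones (Theorem 1).

Next, we apply this to conjunctions. If local pseudorandom generators exist, no polynomial-time algorithm recovers the target with $(1-\varepsilon)m+f(k)\,d^{O(1)}$ requests, for any $\varepsilon>0$ and any function $f$ (Theorem 2). This answers the question of Balcan and Blum. The bound also covers partial recovery and proposals with overlapping clusters.

We then relate the problem to learning in both directions. Efficient clustering of conjunctions implies efficient PAC learning of decision trees (Theorem 3), and it follows from efficient online learning of DNF formulas (Theorem 4). An unconditional version of Theorem 2 would therefore prove that DNF formulas are hard to learn online.

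Finally, we treat geometric classes. For hyperplanes and halfspaces the lower bound also follows from learning with errors, and the exponential form of that assumption makes the number of requests for hyperplanes exponential in the dimension (Theorem 5). The lower bound also holds for center-based clusterings with a margin, where few same-cluster queries are known to suffice (Theorem 6).

**Remark 1.** The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

### 1.2 Related Work

Balcan and Blum [5] gave efficient algorithms for intervals and for disjunctions. Awasthi and Zadeh [4] improved the generic bound and clustered boxes with $(kd\log m)^{O(d)}$ requests. Awasthi, Balcan and Voevodski [3] studied algorithms that make only local changes, under a stability condition on the data. Ashtiani, Kushagra and Ben-David [2] studied same-cluster queries, in which the algorithm chooses the pair of points to be judged.

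Several of our tools come from hardness of supervised learning. Testing true labels against random labels is the method of Daniely, Linial and Shalev-Shwartz [7], and Vadhan [18] showed how such a test yields a learner. We use the encoding of a local generator by conjunctions due to Daniely and Vardi [8]. Klivans and Sherstov [13] represented decryption in Regev's cryptosystem [16] by quadratic threshold functions, and we use that idea in Theorem 5.

The closest work is by Lelkes and Reyzin [14]. They clustered hyperplanes with $k^{O(d)}$ requests and left open whether the dependence on $d$ can be reduced. They also proved cryptographic hardness of split-and-merge clustering for threshold circuits, Boolean formulas and finite automata. We share their plan of comparing a pseudorandom instance with a random one. Their classes, however, are already hard to learn from labels. A partition into a few conjunctions is easily distinguished from a random partition, so in our setting the target must stay hidden from the simulated teacher. To our knowledge, no earlier hardness result in this model applies to an efficiently learnable class.

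## 2 Problem Setting

### 2.1 Background

An instance consists of a set $S\subset\mathbb Q^d$ of $m$ points, an integer $k$, and an unknown *target* partition of $S$ into at most $k$ clusters. It is an instance of a concept class if every cluster is the intersection of $S$ with a concept of the class. A subset of $S$ is *pure* if it lies in one target cluster.

**Definition 1 (Split and merge requests [5]).** A *proposal* is a family of distinct nonempty sets whose union is $S$. For distinct members $H,H'$ of a proposal, the request $\mathrm{split}(H)$ is *valid* if $H$ is not pure, and $\mathrm{merge}(H,H')$ is *valid* if $H\cup H'$ is pure. A *teacher* answers each proposal with a valid request of its choice.

If no request is valid, the proposal equals the target and the interaction ends. Our lower bounds allow the sets of a proposal to overlap. Our algorithms propose only partitions.

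A *tree instance* has $S\subseteq\{0,1\}^d$, and its target is the partition of $S$ by the leaves of a decision tree with at most $k$ leaves. Every tree instance is a conjunction instance.

### 2.2 Problem Formulation

To cover partial recovery, we let the algorithm stop at any time and output a labeling $\hat h:S\to[k]$. Its *agreement* is the number of correctly labeled points under the best one-to-one assignment of labels to target clusters. If the interaction ends because the target was proposed, the agreement is $m$.

**Definition 2 (Gain).** The *gain* of a run is its agreement minus the number of requests. An algorithm *$\varepsilon$-gains* on an instance if, against every teacher, its gain is at least $\varepsilon m$ with probability at least $1/2$.

Recovering the target with at most $(1-\varepsilon)m$ requests is a special case. An algorithm is *polynomial-time* if its total running time is polynomial in $k$ and the bit length of $S$.

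We use two standard assumptions. The first concerns Goldreich's generator [10] and is the main assumption of [8].

**Assumption 1 (Local pseudorandom generators).** For every constant $s>1$ there are $r$ and $P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform tuples $(v_1,\dots,v_r)$ of distinct elements of $[n]$. No polynomial-time algorithm that sees the tuples distinguishes the labels $P(z_{v_1},\dots,z_{v_r})$ from independent uniform labels with advantage above $1/3$ for all large $n$.

**Assumption 2 (Learning with errors [16]).** There are a modulus $2\le p\le n^{O(1)}$ and a distribution $\chi$ on the integers in $[-p/8,p/8]$ with the following property. Draw $z\in\mathbb Z_p^n$ uniformly. No polynomial-time algorithm distinguishes independent samples $(a,\langle a,z\rangle+e\bmod p)$, with $a\in\mathbb Z_p^n$ uniform and $e\sim\chi$, from uniform samples with advantage above $1/3$ for all large $n$. The *exponential form* asserts the same for algorithms that run in time $2^{c_0n}$, for some $c_0>0$.

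## 3 Clustering with Conjunctions

### 3.1 A Teacher with Partial Knowledge

Fix $\varepsilon\in(0,1)$ and an integer constant $g$ such that

$$g\ge 128/\varepsilon,\qquad g\,2^{-\varepsilon g/2}\le\varepsilon/4. \tag{1}$$

Suppose we have $4gN$ vectors $u_{j,t}$ with labels $y_{j,t}\in\{0,1\}$, where $j\in[N]$, $t\in[4g]$ and $N\le 2^n$. We turn them into $m=gN$ points.

For $i\in[g]$, the *tag* $\tau(i)\in\{0,1\}^{2^g}$ has one coordinate $\tau_I(i)=\mathbf 1[i\in I]$ for each $I\subseteq[g]$. The *identifier* $\mathrm{id}(j)\in\{0,1\}^n$ is the binary expansion of $j-1$. It serves only to keep the points distinct. The data set $S$ consists of the points

$$x_{j,i}=\big(u_{j,1},\dots,u_{j,4g},\ \tau(i),\ \mathrm{id}(j)\big),\qquad j\in[N],\ i\in[g].$$

Note that $S$ does not depend on the labels. We call $B_j=\{x_{j,1},\dots,x_{j,g}\}$ a *block*, and write $Y_j=(y_{j,1},\dots,y_{j,4g})$. Cut $Y_j$ into $g$ consecutive quadruples. The $i$-th quadruple is the *color* of $x_{j,i}$.

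**Definition 3 (Cells and induced target).** A *cell structure* of size $K$ is a map $\kappa$ from examples to a set of $K$ *cells*, together with a map $P$ from cells to bits, such that $y_{j,t}=P(\kappa(u_{j,t}))$ for all $j,t$. The *type* of $B_j$ is $(\kappa(u_{j,1}),\dots,\kappa(u_{j,4g}))$. In the *induced target*, two points are together exactly when their blocks have the same type and the points have the same color.

The induced target has at most $16K^{4g}$ clusters. For a type $b$ and a color $c$, let $I(b,c)$ be the set of $i$ for which the $i$-th quadruple of $(P(b_1),\dots,P(b_{4g}))$ equals $c$. The clusters are the nonempty sets

$$C_{b,c}=\big\{x_{j,i}\ :\ \kappa(u_{j,t})=b_t\text{ for all }t,\ \text{ and }\ \tau_{I(b,c)}(i)=1\big\}. \tag{2}$$

Thus, if the cells are conjunctions, so are the clusters.

Our teacher has the labels but not the cells. Two facts are still available to it. Blocks with different strings $Y_j$ share no cluster, and inside one block the clusters are the color classes. Algorithm 1 uses these facts while reading as few label bits as it can. Initially all $4m$ bits are *unread*. A point is *open* once all four bits of its color have been read.

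> **Algorithm 1: One Step of the Teacher**
>
> **Input:** the current proposal.
>
> Let $j$ be the first index such that $Y_j$ has an unread bit. Apply the first rule that fits, resolving all choices by a fixed order.
>
> **A.** *Some proposed set $H$ meets both $B_j$ and another block $B_{j'}$.* Read an unread bit $y_{j,t}$, and read $y_{j',t}$. If they differ, issue $\mathrm{split}(H)$.
>
> **B.** *Some proposed set $H\subseteq B_j$ contains distinct points $x,x'$, where $x$ is not open.* Read an unread bit of the color of $x$, and read the corresponding bit of the color of $x'$. If they differ, issue $\mathrm{split}(H)$.
>
> **C.** *Otherwise,* take a point $x\in B_j$ that is not open and read its color. If another open point $x'\in B_j$ has this color, take a proposed set $H\ni x'$. Issue $\mathrm{merge}(\{x\},H)$ if all points of $H$ have this color, and $\mathrm{split}(H)$ if not.

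A step that issues no request is *silent*. After a silent step, the teacher takes another step on the same proposal.

For a labeling $\hat h:S\to[k]$, define

$$\mathrm{score}(\hat h)=\max_{\psi:[k]\to\{0,1\}^{4g}}\big|\{(j,i):\psi(\hat h(x_{j,i}))=Y_j\}\big|.$$

The score can be computed from the labels by a plurality vote for each value of $\hat h$.

> **Algorithm 2: Label Test**
>
> **Input:** labeled examples, an integer $k$, and a clustering algorithm $\mathcal A$ with a time bound.
>
> 1. Build $S$ and run $\mathcal A$ on $(S,k)$. Answer each proposal by repeating Algorithm 1 until a request is issued. Let $q$ count the requests so far.
> 2. If no bit is unread at the end of a step, halt. Accept exactly when $q\le(1-\varepsilon)m$.
> 3. If $\mathcal A$ stops earlier with output $\hat h$, accept exactly when $\mathrm{score}(\hat h)\ge q+\varepsilon m$.
> 4. If $\mathcal A$ exceeds its time bound or sends a malformed message, reject.

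The running time of the test is polynomial in its input length and the time bound of $\mathcal A$.

**Theorem 1.** *Let $N\ge 32gk/\varepsilon^2$.*

*(a) If the examples have a cell structure and $\mathcal A$ $\varepsilon$-gains on $(S,k)$ with the induced target, then Algorithm 2 accepts with probability at least $1/2$.*

*(b) For every $\mathcal A$ and all fixed examples, if the labels are independent uniform bits, then Algorithm 2 accepts with probability at most $1/(100k)$.*

For (a), we check that every request is valid. For (b), we show that the teacher reads about four bits per request at most. Since there are four bits per point, $q$ requests expose the blocks of only about $q$ points.

**Remark 2.** The proof does not use the coordinates of the points. We may therefore replace $S$ by its image under any efficiently computable injective map that does not depend on the labels. We may also allow $\mathcal A$ to require the exact number of clusters: run the test for each value up to $k$, and accept if some run accepts. The bound in (b) then becomes $1/100$.

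### 3.2 Lower Bounds

Our main result applies the test to a local generator.

**Theorem 2.** *Suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$ and $s\ge1$ there is a constant $k$ such that no polynomial-time algorithm $\varepsilon$-gains, for all large $d$, on all conjunction instances in $\{0,1\}^d$ with at most $k$ clusters and $m\ge d^s$ points. The same holds for axis-parallel boxes, hyperplanes and halfspaces.*

*Consequently, for every function $f$ and constant $c$, no polynomial-time algorithm recovers the target in any of these classes with probability $1/2$ using at most $(1-\varepsilon)m+f(k)\,d^c$ requests.*

**Remark 3.** On the cube $\log_2m\le d$, so Theorem 2 excludes every bound of the form $\mathrm{poly}(d,k,\log m)$. The constant $k$ has to grow with $s$, because $O(d^{k-1})$ requests suffice for conjunctions [5].

**Remark 4.** The proof gives $k=16\cdot2^{4gr}$, where $r$ is the locality of the generator. Applebaum and Lovett [1] conjecture that $r=O(s)$ is achievable. Under that conjecture, polynomial-time algorithms need $d^{\Omega(\log k)}$ requests for large fixed $k$.

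The next result needs no cryptographic assumption. It concerns tree instances, in which the conjunctions partition the whole cube.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and let $R=R(d,k)\ge dk$ be an integer computable in time $\mathrm{poly}(R)$. Suppose an algorithm runs in time $\mathrm{poly}(m,R)$ and $\varepsilon$-gains on all tree instances with $m\ge R$. Then decision trees with $K$ leaves over $n$ variables are PAC learnable from random examples, under every distribution, to error $\eta$ with confidence $1-\delta$, in time*

$$\mathrm{poly}\Big(R\big((4g+1)n+2^g,\ 16K^{4g}\big),\ 1/\eta,\ 1/\delta\Big).$$

In particular, a positive answer to the question of Balcan and Blum would give a polynomial-time learner for decision trees. The best bound we know for that problem is the $n^{O(\log K)}$ bound of Ehrenfeucht and Haussler [9].

### 3.3 Comparison to Upper Bounds

There is also a reduction in the other direction. An online learner that predicts whether a set is pure can be turned into a clustering algorithm that makes one request per mistake.

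**Theorem 4.** *Let $d,k\ge2$. The target can be recovered deterministically with at most $R$ requests, in time polynomial in $R$ and the input length, where*

*(a) $R=d^{O(\log k)}$ for tree instances;*

*(b) $R=2^{O(d^{1/3}\log d\,\log k)}$ for conjunctions;*

*(c) $R=\binom{d+k}{k}$ for hyperplanes.*

*Moreover, a deterministic polynomial-time online learner with a polynomial mistake bound gives $R=\mathrm{poly}(d,k)$ in (a) if it learns decision trees, and in (b) if it learns DNF formulas.*

Clustering tree instances thus lies between PAC learning and online learning of decision trees. By Theorem 3, improving the exponent in (a) to $o(\log k)$ would improve the exponent of [9].

## 4 Clustering with Geometric Concepts

### 4.1 Hyperplanes and Halfspaces

Theorem 2 already covers these two classes. A lattice assumption gives independent evidence of their hardness, and it reaches data sets of exponential size.

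**Theorem 5.** *Suppose Assumption 2 holds, and fix $\varepsilon\in(0,1)$. There is a polynomially bounded $k(d)$ such that, for every $s$, no polynomial-time algorithm $\varepsilon$-gains, for all large $d$, on all hyperplane instances with at most $k(d)$ clusters and $m\ge d^s$ points. The same holds for halfspaces.*

*Under the exponential form of the assumption, for each polynomial-time algorithm there is $c>0$ such that this remains true with $m\ge2^{cd}$ for hyperplanes, and with $m\ge2^{c\sqrt d}$ for halfspaces.*

In the proof, the examples are ciphertexts. The cell of a ciphertext is the value of the decryption form before it is reduced modulo $p$.

**Remark 5.** For $k=\mathrm{poly}(d)$, the bound of Lelkes and Reyzin [14] is $2^{O(d\log d)}$, and Theorem 5 gives $2^{\Omega(d)}$. Under the exponential assumption, their dependence on the dimension is therefore optimal up to a logarithmic factor in the exponent.

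### 4.2 Center-Based Clusterings with a Margin

**Definition 4 (Margin [2]).** Let $\mu_C$ be the mean of a cluster $C$. A clustering is *center-based* if every point is closer to the mean of its own cluster than to any other mean. It has *margin $\gamma$* if $\gamma\|x-\mu_C\|<\|x'-\mu_C\|$ for every cluster $C$, every $x\in C$ and every $x'\in S\setminus C$.

For $\gamma>1$, such a clustering can be recovered in polynomial time, with constant success probability, from $O\big(k\log m+k^2\log k/(\gamma-1)^4\big)$ same-cluster queries [2]. Split and merge requests admit no comparable bound.

**Theorem 6.** *Suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$ and $s\ge1$ there is a constant $k$ such that no polynomial-time algorithm $\varepsilon$-gains, for all large $d$, on all center-based instances with margin $1+d^{-3}$, at most $k$ clusters and $m\ge d^s$ points.*

**Remark 6.** On these instances, $O(d^{12}+\log m)$ same-cluster queries suffice. An efficient algorithm needs $(1-\varepsilon)m$ split and merge requests, where $m$ can be any fixed power of $d$.

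## 5 Conclusion and Future Work

Under standard assumptions, efficient algorithms cannot improve by a constant factor on the trivial way of clustering with split and merge requests. This holds for conjunctions, boxes, hyperplanes, halfspaces, and center-based clusterings with a margin. Three questions remain open. For conjunctions with fixed $k$, the optimal exponent of $d$ is unbounded in $k$ and at most $k-1$, but we have not determined it. For halfspaces, our number of clusters grows with the exponent to be excluded, so the case $k=2$ is not settled. Finally, our teacher chooses its requests adversarially, and a teacher that chooses at random may allow better algorithms.

## References

[1] B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.

[2] H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. *NIPS*, 2016.

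[3] P. Awasthi, M.-F. Balcan, and K. Voevodski. Local algorithms for interactive clustering. *JMLR*, 18, 2017.

[4] P. Awasthi and R. B. Zadeh. Supervised clustering. *NIPS*, 2010.

[5] M.-F. Balcan and A. Blum. Clustering with interactive feedback. *ALT*, 2008.

[6] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42, 1992.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. *STOC*, 2014.

[8] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[9] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

[10] O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

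[12] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 68, 2004.

[13] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 75, 2009.

[14] Á. Lelkes and L. Reyzin. Interactive clustering of linear classes and cryptographic lower bounds. *ALT*, 2015.

[15] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.

[16] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 56, 2009.

[17] R. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

[18] S. Vadhan. On learning vs. refutation. *COLT*, 2017.

## Appendix A: Probabilistic Tools

**Lemma 7 (Hoeffding's inequality, maximal form [11]).** *If $Z_1,\dots,Z_L\in[0,1]$ are independent and $a>0$, then*

$$\Pr\Big[\max_{l\le L}\sum_{i\le l}(Z_i-\mathbb EZ_i)\ge a\Big]\le e^{-2a^2/L}.$$

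**Lemma 8.** *Suppose a deterministic procedure reads independent uniform bits one at a time, choosing each position, and when to stop, from the values already read. Conditioned on any history of the procedure, the unread bits are independent and uniform.*

*Proof.* A given history occurs exactly when the positions read in it hold the values recorded in it. This event does not involve the other positions. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proofs for the Teacher

**Lemma 9.** *Algorithm 1 is well defined, and its actions depend only on the proposal and on bits that it has read. If the examples have a cell structure, every request that it issues is valid for the induced target.*

*Proof.* In rule A, $y_{j,t}\ne y_{j',t}$ implies $\kappa(u_{j,t})\ne\kappa(u_{j',t})$. The two blocks then have different types, so $H$ is not pure. In rule B, a request is issued only if $x$ and $x'$ have different colors, so again $H$ is not pure.

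Suppose rule C is used. Since rule A does not fit, every proposed set that meets $B_j$ lies in $B_j$. Since rule B does not fit, every such set with two or more points consisted of open points before the step. A point $x\in B_j$ that is not open exists, because $Y_j$ has an unread bit. The proposal covers $x$, so it contains $\{x\}$.

If $x'$ exists, then $H$ lies in $B_j$, differs from $\{x\}$, and consists of open points. Its colors are therefore already read. If they all equal the color of $x$, then $H\cup\{x\}$ lies in one block and has one color, so it is pure. Otherwise $H$ contains $x'$ and a point of another color, so it is not pure. ∎

**Lemma 10.** *Fix the examples and the coins of $\mathcal A$, and let the labels be independent and uniform. With probability at least $1-e^{-\varepsilon^2m/32}$, after every step the number $\beta$ of bits read and the number $q$ of requests satisfy*

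$$\beta\le4q+\tfrac32\varepsilon m. \tag{3}$$

*Proof.* Call a step that uses rule A or B a *comparison*. It compares an unread bit with a bit in another position. The set $S$ does not depend on the labels, so by Lemma 9 the interaction is a procedure of the kind in Lemma 8. Given the past, each comparison is therefore silent with probability exactly $1/2$.

Every step reads a new bit, so there are at most $4m$ comparisons. Pad their indicators of silence with fresh fair bits to obtain $4m$ independent fair bits. Let $A_0$ and $A_1$ count the silent and non-silent comparisons so far. Lemma 7 with $a=\varepsilon m/4$ shows that, with the stated probability,

$$A_0-A_1\le\varepsilon m/2\quad\text{at all times.}$$

Let $C_0$ and $C_1$ count the silent and non-silent uses of rule C. A silent use opens the first point of some color in its block. There are 16 colors, so $C_0\le16N\le\varepsilon m/8$ by (1).

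A comparison reads at most two bits, and rule C reads at most four. Since $q=A_1+C_1$,

$$\beta\le2(A_0+A_1)+4(C_0+C_1)=4q+2(A_0-A_1)+4C_0\le4q+\tfrac32\varepsilon m.\qquad∎$$

**Proof of Theorem 1(a).** Extend Algorithm 1 by letting it choose arbitrary valid requests after the bits run out. By Lemma 9 this is a teacher, so the gain against it is at least $\varepsilon m$ with probability at least $1/2$. We show that the test accepts on every such run.

The agreement is at most $m$, so the whole run has at most $(1-\varepsilon)m$ requests. If the bits run out, the test therefore accepts in line 2. This includes the case where $\mathcal A$ proposes the target, because all further steps are then silent by Lemma 9.

Otherwise $\mathcal A$ stops with an output $\hat h$. All points of one target cluster come from blocks with the same string $Y_j$. Take the best assignment of labels to clusters, and let $\psi$ send each assigned label to the string of its cluster. This shows that $\mathrm{score}(\hat h)$ is at least the agreement, which is at least $q+\varepsilon m$. The test accepts in line 3. ∎

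**Proof of Theorem 1(b).** Fix the coins of $\mathcal A$. Condition on a complete history of the interaction at whose end (3) holds. If the bits have run out, then $\beta=4m$, so $q\ge(1-3\varepsilon/8)m$ and the test rejects.

Suppose instead that $\mathcal A$ has stopped with $\hat h$, which is determined by the history. Call a block *spent* if fewer than $\varepsilon g/2$ of its bits are unread. If $N'$ blocks are spent, then

$$4gN'\le\beta+\varepsilon gN/2\le4q+2\varepsilon m.$$

The spent blocks thus contain at most $q+\varepsilon m/2$ points.

Fix $\psi:[k]\to\{0,1\}^{4g}$. Say that an unspent block $B_j$ is *hit* if $Y_j=\psi(\hat h(x_{j,i}))$ for some $i$. By Lemma 8 these events are independent. Each has probability at most $g2^{-\varepsilon g/2}\le\varepsilon/4$. By Lemma 7, at least $\varepsilon N/2$ blocks are hit with probability at most $e^{-\varepsilon^2N/8}$.

There are $2^{4gk}$ maps $\psi$. If each hits fewer than $\varepsilon N/2$ blocks, then $\mathrm{score}(\hat h)<q+\varepsilon m$ and the test rejects. Adding the failure probability of Lemma 10, the test accepts with probability at most

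$$e^{-\varepsilon^2m/32}+2^{4gk}e^{-\varepsilon^2N/8}\le e^{-g^2k}+(2/e)^{4gk}\le\frac1{100k}.$$

Here we used $N\ge32gk/\varepsilon^2$ and $g\ge128$. ∎

### B.2 Proofs for Conjunctions

**Proof of Theorem 2.** We may assume that $s$ is an integer. Take $r$ and $P$ from Assumption 1 for the exponent $s+1$, and set

$$k=16\cdot2^{4gr},\qquad d=(4gr+1)n+2^g,\qquad N=d^s.$$

For large $n$ we have $4gN\le n^{s+1}$ and $32gk/\varepsilon^2\le N\le2^n$. Suppose a polynomial-time algorithm $\mathcal A$ $\varepsilon$-gains as in the statement.

Given a challenge, keep its first $4gN$ labeled tuples. Encode a tuple $(v_1,\dots,v_r)$ as $u=(e_{v_1},\dots,e_{v_r})\in\{0,1\}^{rn}$, where $e_v$ is a standard basis vector. Run Algorithm 2 on these examples. This takes polynomial time, and $S\subseteq\{0,1\}^d$ has $m=gN\ge d^s$ points.

Suppose the labels come from a seed $z$. Then $\kappa(u)=(z_{v_1},\dots,z_{v_r})$ and $P$ form a cell structure of size $2^r$. Write $u[l,v]$ for coordinate $v$ of the $l$-th segment of $u$. As in [8], for $w\in\{0,1\}^r$,

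$$\kappa(u)=w\iff\bigwedge_{l\in[r]}\ \bigwedge_{v:\,z_v\ne w_l}\big(u[l,v]=0\big).$$

By (2), the induced target consists of at most $k$ conjunctions. The test accepts with probability at least $1/2$ by Theorem 1(a). With uniform labels it accepts with probability at most $1/100$ by Theorem 1(b). The advantage exceeds $1/3$, contradicting Assumption 1.

A satisfiable conjunction is the intersection of the cube with an axis-parallel box. Also, the number of its literals that a point violates is an affine function $\ell$ of the point. On the cube, the conjunction therefore coincides with the hyperplane $\{\ell=0\}$ and with the halfspace $\{\ell\le1/2\}$. The same instances thus belong to all four classes.

For the last claim, apply the result with $\varepsilon/2$ and an integer $s\ge c+1$. The resulting $k$ is a constant, so $f(k)d^c\le\varepsilon m/2$ when $m\ge d^s$ and $d$ is large. An algorithm with the stated bound would then $(\varepsilon/2)$-gain. ∎

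**Proof of Theorem 3.** Put $d=(4g+1)n+2^g$, $k=16K^{4g}$ and $R=R(d,k)$. Let $N=\max\{R,\lceil32gk/\varepsilon^2\rceil\}$, so that $N=O(R)$. If $N>2^n$, memorizing a sample learns any function on $\{0,1\}^n$ within the claimed time. Assume now that $N\le2^n$.

Suppose $M=4gN$ examples are labeled by a tree with at most $K$ leaves. Let $\kappa(u)$ be the leaf reached by $u$, and let $P$ give the label of a leaf. The induced target is computed by the following tree. Run the given tree on each of the $4g$ examples in a point, which determines the type $b$. Then query $\tau_{I(b,c)}$ for fifteen of the colors $c$ in turn, stopping at the first 1. This tree has at most $k$ leaves. By Theorem 1, for every sequence of examples, the test accepts true labels with probability at least $1/2$ and uniform labels with probability at most $1/100$.

We convert the test into a learner by a hybrid argument, as in [18]. Fix any distribution on examples. Let $p_t$ be the acceptance probability on $M$ independent examples whose first $t$ labels are true and whose other labels are uniform. Then $p_M-p_0\ge0.49$.

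To predict the label of a fresh example, place it at a uniform position $t\in[M]$. Fill the other positions with independent examples. Use true labels before position $t$, and uniform labels from position $t$ on. Predict the label placed at position $t$ if the test accepts, and its complement otherwise.

Given $t$, the test accepts with probability $p_t$ if that label is right, and with probability $2p_{t-1}-p_t$ if it is wrong. The prediction is therefore correct with probability $\frac12+p_t-p_{t-1}$. Averaged over $t$, this is at least $\frac12+0.49/M$.

Sampling all the randomness other than the fresh example gives a deterministic hypothesis that can be evaluated in time $\mathrm{poly}(R)$. By averaging, its accuracy is at least $\frac12+\frac1{4M}$ with probability $\Omega(1/M)$. Repeating and validating on fresh examples yields, with high probability, a hypothesis of accuracy at least $\frac12+\frac1{8M}$. This works under every distribution. Boosting [17] turns such a weak learner into a PAC learner with overhead polynomial in $M$, $1/\eta$ and $1/\delta$. ∎

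### B.3 Proofs for Geometric Concepts

**Proof of Theorem 5.** Represent residues modulo $p$ by $0,\dots,p-1$. For each challenge sample $(a,w)$, draw a uniform bit $y$ and form the example

$$u=\big(a,\ w+y\lfloor p/2\rfloor\bmod p\big)\quad\text{with label }y.$$

If the samples are uniform, the labels are uniform and independent of the examples.

Suppose the samples come from a secret $z$. Define $\kappa(u)=u_{n+1}-\langle a,z\rangle$ over the integers. This is a linear function of $u$, and its values lie in an interval of $K=np^2$ integers. We have $\kappa(u)\equiv e+y\lfloor p/2\rfloor\pmod p$ with $|e|\le p/8$, so $\kappa(u)$ determines $y$. This gives a cell structure of size $K$.

The points have dimension $4g(n+1)+2^g+n=\Theta(n)$, and $k=16K^{4g}$ is polynomial in $n$. For a cluster $C_{b,c}$, consider the nonconstant affine function

$$\ell(x_{j,i})=\big(\tau_{I(b,c)}(i)-1\big)+\sum_{t=1}^{4g}K^t\big(\kappa(u_{j,t})-b_t\big).$$

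On $S$, each expression in parentheses is an integer of absolute value less than $K$. If $\ell=0$, reducing modulo $K$ shows that the first expression is zero. Dividing by $K$ and repeating shows that all are zero. By (2), $C_{b,c}=S\cap\{\ell=0\}$, so the induced target is a hyperplane instance.

For halfspaces, replace each point by the vector of its monomials of degrees one and two, as Remark 2 permits. The dimension becomes $\Theta(n^2)$. Since $\ell$ takes integer values on $S$, the cluster is cut out by $\ell^2\le1/2$, which is a halfspace in the new coordinates.

In either case, let $d$ be the dimension and take $N=\lceil\max\{d^s,32gk/\varepsilon^2\}\rceil$. By Theorem 1, an algorithm that $\varepsilon$-gains gives a polynomial-time distinguisher with advantage at least $0.49$. This contradicts Assumption 2.

For the exponential form, take $N=\lceil2^{c'n}\rceil$ with $0<c'<1$. The test runs in time $(Nn)^{O(1)}$, where the exponent depends on $\mathcal A$, $\varepsilon$ and the modulus, but not on $c'$. For small $c'$ and large $n$ this is at most $2^{c_0n}$, and the same contradiction follows. Finally, $n=\Theta(d)$ for hyperplanes and $n=\Theta(\sqrt d)$ for halfspaces. ∎

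**Proof of Theorem 6.** We may assume that $s\ge7$ is an integer. Use the construction from the proof of Theorem 2, with the tags scaled by $1/n$ and the identifiers scaled by $n^{-4}$. We show that, when the labels come from a seed, the induced target is center-based with margin $1+d^{-3}$ with probability $1-o(1)$. The test then has advantage at least $0.49-o(1)$, which proves the theorem. Hidden constants below depend only on $g$ and $r$.

*Locating the means.* Let $V_0,V_1\subseteq[n]$ be the positions of the zeros and ones of $z$. With probability $1-o(1)$ both have size at least $n/3$. Each of the constantly many types then has probability $\Omega(1)$. So, with probability $1-o(1)$, each type has $\Omega(N)$ blocks. Condition on such a seed and on such types. The blocks remain independent, and by symmetry each entry of a tuple is uniform on the set $V_0$ or $V_1$ that the type prescribes.

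Define an ideal center for each cluster $C_{b,c}$ as follows:

- In each of the $4gr$ one-hot segments, it is the average of $e_v$ over the prescribed set.
- In the tag segment, it is the average of the scaled tags over $I(b,c)$.
- In the identifier segment, it is zero.

Every block of type $b$ contributes to $C_{b,c}$ exactly its points with $i\in I(b,c)$. Hence the true mean equals the ideal center in the tag segment. In the one-hot segments their expected squared distance is $O(1/N)=O(n^{-7})$. Every scaled identifier has norm at most $n^{-7/2}$. By Markov's inequality, with probability $1-o(1)$ all true means are within $O(n^{-3})$ of their ideal centers.

All points and centers have norm $O(1)$. So using ideal centers and dropping identifiers changes each squared distance by $O(n^{-3})$. We now work with these ideal distances.

*Comparing distances.* Suppose the vectors of a family are pairwise at squared distance $D$, and $\mu$ is the average of a subfamily $V$. Such a family is isometric to a scaled standard basis, which gives

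$$\|v-\mu\|^2=\begin{cases}\frac D2\big(1-\frac1{|V|}\big)&\text{if }v\in V,\\[2pt] \frac D2\big(1+\frac1{|V|}\big)&\text{if }v\notin V.\end{cases} \tag{4}$$

In a one-hot segment, $D=2$ and $|V|\le n$. In the tag segment, $D=2^{g-1}/n^2$ and $|V|\le g$. In both cases $D/|V|\ge n^{-2}$.

Fix a cluster. By (4), all its points have the same ideal squared distance to its center. A point outside it falls in the second case of (4) in at least one segment, so its squared distance is larger by at least $n^{-2}$. The true squared distances therefore have ratio at least $1+\Omega(n^{-2})$. This exceeds $(1+d^{-3})^2$ for large $n$, which proves the margin.

Finally, fix $x\in C_{b,c}$ and move from its own center to that of another cluster $C_{b',c'}$. If $b'\ne b$, the one-hot segments add at least $2/n$ to the squared distance, and the tag term changes by $O(n^{-2})$. If $b'=b$, the one-hot terms are unchanged. The tag term then passes from the first case of (4) to the second, and grows by at least $n^{-2}$. Both gaps exceed the $O(n^{-3})$ error, so the clustering is center-based. ∎

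## Appendix C: A Unified Algorithm for the Upper Bounds

Consider an online learner that maintains a hypothesis $h$, assigning a bit to each nonempty $A\subseteq S$. The intended value of $h(A)$ is 1 exactly when $A$ is pure. Algorithm 3 replaces the enumeration in the generic algorithms of [4, 5] by such a learner.

> **Algorithm 3: Clustering from a Purity Learner**
>
> Repeat until the teacher has no request:
>
> 1. Start from singletons. While two parts $A,A'$ have $h(A\cup A')=1$, unite them.
> 2. Propose the resulting partition.
> 3. On $\mathrm{split}(A)$, give the learner $A$ with label 0. On $\mathrm{merge}(A,A')$, give it $A\cup A'$ with label 1.

**Lemma 11.** *The number of requests in Algorithm 3 is at most the mistake bound of the learner.*

*Proof.* A part that is split is not a singleton. It was therefore formed in line 1, so $h(A)=1$ although $A$ is not pure. Two parts that are merged satisfy $h(A\cup A')=0$ although their union is pure. Each request thus supplies a correctly labeled example on which $h$ errs. ∎

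Each round evaluates $h$ at most $O(m^3)$ times.

**Proof of Theorem 4.** For $A\subseteq\{0,1\}^d$, let $\phi(A)\in\{0,1\}^{2d}$ record which literals hold at every point of $A$.

In a tree instance, purity is a decision tree in $\phi(A)$ with at most $2k-1$ leaves. At a node that queries $x_v$, follow the 0-branch if $\neg x_v$ holds throughout $A$, follow the 1-branch if $x_v$ does, and output 0 otherwise. At an original leaf, output 1.

In a conjunction instance, $A$ is pure exactly when all literals of some target conjunction hold throughout $A$. This is a DNF formula in $\phi(A)$ with at most $k$ terms. With Lemma 11, these two observations prove the last sentence of the theorem.

For (a) and (b) we use three known facts about functions of $n$ Boolean variables.

- A tree with $L$ leaves is a decision list whose tests have at most $\log_2L$ literals [6]. Giving the tests geometrically decreasing weights makes it a polynomial threshold function of that degree.
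- A DNF formula with $k\ge2$ terms is a polynomial threshold function of degree $O(n^{1/3}\log k)$ [12].
- Halfspaces over $\{0,1\}^D$ are learnable online, deterministically, with $\mathrm{poly}(D)$ mistakes and time [15]. Applied to monomials, this learns threshold functions of degree $t$ with $n^{O(t)}$ mistakes and time.

Taking $n=2d$ and applying Lemma 11 gives (a) and (b).

For (c), let the target hyperplanes be $\{\ell_i=0\}$, and let $F=\prod_i\ell_i$. This is a nonzero polynomial of degree at most $k$. It vanishes on the affine hull of $A$ exactly when one of its factors does, that is, exactly when $A$ is pure.

The learner keeps the space $W$ of polynomials of degree at most $k$ that vanish on the affine hulls of all positive examples received. It sets $h(A)=1$ if every member of $W$ vanishes on the affine hull of $A$. Since $F\in W$, it never errs on an impure set. Each error on a pure set lowers $\dim W$, which starts at $\binom{d+k}{k}$.

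To test or impose vanishing on an affine hull, substitute an affine parametrization of the hull and set the coefficients to zero. This is linear algebra over $\mathbb Q$, and it takes time polynomial in $\binom{d+k}{k}$ and the input length. ∎
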